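# What Maximizing the ROC AUC Guarantees for the Precision-Recall AUC: Sharp Limits for Dependent Labels and Rare Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a list of items whose binary labels are random and arbitrarily dependent, with both classes present. Let $v$ be the largest expected Precision-Recall AUC ($AUC_{PR}$) over all rankings of the list. We prove that if negatives always outnumber positives by a factor of at least $a$, then every ranking that maximizes the expected ROC AUC ($AUC_{ROC}$) has expected $AUC_{PR}$ at least
$$v+(1-v)\ln(1-v)-1/a .$$
The bound does not depend on the length of the list. It is sharp for every $v$ as $a\to\infty$, so the worst-case loss tends to exactly $1/e$. In the reverse direction, a ranking that maximizes the expected $AUC_{PR}$ can lose almost all of the $AUC_{ROC}$. When the number of positives is fixed, our guarantee improves to $\max(v^2,v^{3/2}/20)$, and the exponent $3/2$ is optimal. These results concern optimization over all rankings. We extend the main bound, with explicit error terms, to approximate optimizers and to softmax cross-entropy training.

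## 1. Introduction

Mihelich et al. (2024) study how much each of the two AUCs of a fixed classifier says about the other. Under strong imbalance, a high $AUC_{PR}$ forces a high $AUC_{ROC}$ but not conversely, and they recommend $AUC_{PR}$. Behind this comparison lies a question about training, raised by Davis & Goadrich (2006): how much $AUC_{PR}$ does a method give up by maximizing $AUC_{ROC}$?

Bounds for a fixed classifier cannot settle this, because they make no use of optimality. If the labels are independent, nothing is lost, since sorting by probability maximizes both expected areas. But labels are often dependent. Documents are relevant together when a query is ambiguous, tags occur together in an image, and uncertainty about a model couples the labels of a test set. We treat arbitrary dependence and obtain the following results.

1. We determine the exact range of the expected $AUC_{PR}$ of a ROC-optimal ranking in the limit of rare positives. If the best possible value is $v$, the closure of the range is $[\,v+(1-v)\ln(1-v),\ v\,]$. At imbalance at least $a$, the lower bound holds up to $1/a$.

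2. We show that, at any lower bound on the imbalance, a PR-optimal ranking can have expected $AUC_{ROC}$ near 0 while another ranking has it near 1. In worst-case additive loss, the asymmetry between the two metrics is thus reversed when they serve as objectives.

3. For a fixed number of positives, we bound the loss by $1/4$ and show that the worst-case guarantee has exponent exactly $3/2$ as $v\to0$.

4. We give a guarantee on mean average precision for softmax training in terms of its excess risk. It holds for every label distribution and does not depend on the list length.

The main tool is a decomposition of any family of sets into graphs that grow no faster than cliques. Throughout, the benchmark is the best of all rankings. We make no such guarantee for choosing among a few models that are all far from ROC-optimal.

## 2. Related Work

Davis & Goadrich (2006) showed that the two areas can order classifiers differently. Boyd et al. (2012) computed the smallest $AUC_{PR}$ at a given prevalence, and their formula reappears in our extremal example. Saito & Rehmsmeier (2015) and Mihelich et al. (2024) argue for PR analysis under imbalance, while McDermott et al. (2024) dispute that $AUC_{PR}$ is generally superior. Pu et al. (2026) study regret transfer between accuracy, $AUC_{ROC}$ and listwise metrics such as NDCG.

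Sorting by probability is the ranking principle of Robertson (1977). Under dependence, the expected $AUC_{ROC}$ is maximized by sorting weighted marginals (Dembczyński et al., 2012; Byrne, 2016). Average precision behaves differently. Calauzènes et al. (2012) proved that no convex loss on item scores is calibrated for it; see also Calauzènes & Usunier (2020).

Ramaswamy et al. (2013) expanded average precision over pairs of items, as we do in (1), and obtained a calibrated surrogate of quadratic dimension. Its prediction step is a quadratic assignment problem, and the risk bounds of Nowak-Vila et al. (2019) for it grow with the list length. Exact maximization is NP-hard (arXiv:2612.24073). Ramaswamy et al. also proposed sorting the normalized marginals (2), and proved that this is calibrated under a condition on the label distribution. The same marginals are the target of normalized softmax losses (Menon et al., 2019).

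These works show that sorting can be suboptimal and give conditions under which it is exact. We determine how suboptimal the normalized sorting rule can be, with no condition on the dependence. To our knowledge, this curve was not known.

## 3. Results

### 3.1. Notations

The items are $[N]=\{1,\dots,N\}$. The set $Y$ of positives is random, with an arbitrary law. We write $N^+=|Y|$ and $N^-=N-|Y|$. We always assume $N^+\ge1$, and also $N^-\ge1$ whenever $AUC_{ROC}$ is involved. The law has *imbalance at least* $a>0$ if $N^-\ge aN^+$ almost surely.

A ranking $\sigma$ puts item $i$ at position $\sigma_i$, with position 1 at the top. It *sorts* a vector $p$ if $p_i>p_j$ implies $\sigma_i<\sigma_j$.

$AUC_{ROC}(\sigma,Y)$ is the fraction of positive-negative pairs that are correctly ordered. $AUC_{PR}(\sigma,Y)$ is the average of the precision over the positives. It equals $F(\sigma,Y)/N^+$, where
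$$F(\sigma,Y)=\sum_{i\in Y}\frac1{\sigma_i}+\sum_{\substack{i,j\in Y\\ i<j}}\frac1{\max(\sigma_i,\sigma_j)} .\tag{1}$$

When the argument $Y$ is omitted, we mean the expectation over $Y$. A ranking is *ROC-optimal* or *PR-optimal* if it maximizes the corresponding expectation. We set
$$v=\max_\tau AUC_{PR}(\tau),\qquad q_i=\mathbb E\left[\frac{\mathbf 1\{i\in Y\}}{N^+}\right].\tag{2}$$
The *normalized marginals* $q_i$ sum to 1.

Let $H_n=1+\frac12+\dots+\frac1n$. Let $\psi(y)=y(1-\ln y)$ on $(0,1]$, with $\psi(0)=0$ and $\psi(y)=1$ for $y\ge1$. This function is concave and nondecreasing, and
$$\psi(y)\le y+1/e,\qquad \psi(cy)\le c\,\psi(y)\quad\text{for }c\ge1.\tag{3}$$
Finally, let
$$\varphi(v)=1-\psi(1-v)=v+(1-v)\ln(1-v).$$

**Remark 3.1.** *All our results also hold for the interpolated area used by Mihelich et al. (2024). There, the $k$-th positive at position $t$ contributes $\int_0^1\frac{k-y}{t-y}\,dy$ in place of $k/t$.*

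*To transfer the guarantees, replace each item by $r$ consecutive copies and let $r\to\infty$. This preserves the order of the marginals, and average precision converges to the interpolated area. The reweighting step (9) below applies to either area.*

*To transfer the examples, note that the interpolated area is smaller by an amount between $0$ and $H_{N^+}/N^+$. In each example, every event either has $N^+\to\infty$ or contributes a vanishing area.*

### 3.2. Transformation of ROC maximization into sorting

We first recall a known fact (Dembczyński et al., 2012; Byrne, 2016). Put $\omega=N/N^-$ and $Z=\mathbb E\,\omega$. The *tilted law* has density $\omega/Z$ with respect to the law of $Y$. Let $\tilde q$ be its normalized marginals. At imbalance at least $a$,
$$1\le\omega\le1+1/a.\tag{4}$$

**Theorem 3.1.** *There is a constant $c$, independent of $\sigma$, such that*
$$AUC_{ROC}(\sigma)=c-\frac ZN\sum_i\tilde q_i\,\sigma_i.\tag{5}$$
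*Hence $\sigma$ is ROC-optimal if and only if it sorts $\tilde q$.*

**Demonstration 3.2.** The number of misordered pairs is $\sum_{i\in Y}\sigma_i-N^+(N^++1)/2$. Divide by $N^+N^-=N^+N/\omega$ and take expectations. The last claim is the rearrangement inequality. ∎

### 3.3. Main theorem: Range of $AUC_{PR}$ for a ROC-optimal ranking

**Theorem 3.3.**

*(a) For every law of $Y$, every ranking $\sigma$ that sorts $q$ satisfies*
$$AUC_{PR}(\sigma)\ \ge\ v+(1-v)\ln(1-v).$$

*(b) If the imbalance is at least $a$, every ROC-optimal ranking $\sigma$ satisfies*
$$1-AUC_{PR}(\sigma)\le(1+1/a)\,\psi(1-v).$$
*In particular, $AUC_{PR}(\sigma)\ge\varphi(v)-1/a\ge v-1/e-1/a$.*

*(c) Let $a>0$, $v_0\in[0,1]$ and $x_0\in[\varphi(v_0),v_0]$. There is a sequence of laws with imbalance at least $a$ along which $v\to v_0$ and $AUC_{PR}(\sigma)\to x_0$, for all rankings $\sigma$ that sort $q$ or are ROC-optimal.*

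**Remark 3.2.** *The gap $v-\varphi(v)$ is largest at $v=1-1/e$. By (b) and (c), the worst-case loss of a ROC-optimal ranking at imbalance at least $a$ lies between $1/e$ and $1/e+1/a$.*

**Demonstration 3.4.** For (a), label the items so that $\sigma_i=i$. Give each nonempty set $y$ the weight $w_y=\mathbb P(Y=y)/|y|$. For a ranking $\tau$, put
$$L(\tau)=\sum_yw_y\big(|y|-F(\tau,y)\big),\qquad S=\sum_yw_y|y|.$$
Here $S=1$ and $L(\tau)=1-AUC_{PR}(\tau)$. It therefore suffices to prove
$$L(\sigma)\le S\,\psi\big(L(\tau)/S\big)\tag{6}$$
for every $\tau$ and all nonzero weights $w\ge0$ such that $\sum_{y\ni t}w_y$ is nonincreasing in $t$.

These conditions on $w$ define a rational polyhedral cone, in which rational points are dense. Both sides of (6) are continuous and homogeneous of degree one in $w$. We may thus assume that the weights are integers.

So we have a list of sets $Y_1,\dots,Y_M$, with repetitions allowed, in which item $t$ belongs to $c_t$ sets and $c_1\ge\dots\ge c_N$. For $1\le k\le c_1$, let $T_k=|\{t:c_t\ge k\}|$. Then $t\le T_k$ if and only if $k\le c_t$, and $\sum_kT_k=S$.

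Call a simple graph on $[T]$ *slow* if it has the following property: whenever a vertex $t$ has $d$ neighbours in $[t-1]$, there are at least $\binom d2$ edges inside $[t-1]$. The first lemma redistributes the pairs of our sets among slow graphs. The second proves the desired inequality for one slow graph.

**Lemma 3.5.** *There are slow graphs $G_k$ on $[T_k]$, for $1\le k\le c_1$, such that each pair $\{i,j\}$ is an edge of exactly as many graphs $G_k$ as there are sets $Y_r$ containing it.*

**Proof of the Lemma.** Let $s_t(k)$ be the $k$-th largest of the numbers $|Y_r\cap[t]|$. We add the vertices $t=1,\dots,N$ in order. Writing $e_t(k)$ for the number of edges of $G_k$ inside $[t]$, we maintain
$$e_t(k)\ge\binom{s_t(k)}2\qquad\text{for all }k\le c_t.\tag{7}$$
At $t=0$ both sides vanish for every $k$.

At step $t$, order the sets by nonincreasing $|Y_r\cap[t-1]|$. Among equal values, put the sets containing $t$ first. This order is also nonincreasing for $|Y_r\cap[t]|$. Hence $s_t(k)=s_{t-1}(k)+1$ if the $k$-th set contains $t$, and $s_t(k)=s_{t-1}(k)$ otherwise.

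We match the $c_t$ sets containing $t$ with the graphs $G_1,\dots,G_{c_t}$. If such a set has position $k\le c_t$, match it with $G_k$. The remaining sets containing $t$ have positions larger than $c_t$; match them arbitrarily with the remaining graphs.

In $G_k$, join $t$ to those elements of its matched set that lie in $[t-1]$. Every pair $\{i,t\}$ with $i<t$ then receives the required multiplicity.

The set matched with $G_k$ has position at least $k$. So $t$ gets $d\le s_{t-1}(k)$ earlier neighbours in $G_k$. Since $k\le c_t\le c_{t-1}$ for $t\ge2$, inequality (7) at time $t-1$ gives $\binom d2\le e_{t-1}(k)$. This is the slowness condition at $t$.

It remains to check (7) at time $t$. If the $k$-th set contains $t$, both sides increase by exactly $s_{t-1}(k)$. Otherwise the right side is unchanged and the left side does not decrease. ∎

For a graph $G$ on $[T]$ and a ranking $\rho$ of $[T]$, define
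$$\Lambda(\rho,G)=\sum_{\substack{i<j\\ \{i,j\}\notin G}}\frac1{\max(\rho_i,\rho_j)}.$$
Since $F(\rho,[T])=T$, we have
$$\sum_{i\le T}\frac1{\rho_i}+\sum_{\{i,j\}\in G}\frac1{\max(\rho_i,\rho_j)}=T-\Lambda(\rho,G).\tag{8}$$

**Lemma 3.6.** *If $G$ is a slow graph on $[T]$, then for every ranking $\rho$,*
$$\Lambda(\mathrm{id},G)\le T\,\psi\big(\Lambda(\rho,G)/T\big).$$

**Proof of the Lemma.** We express edge counts as sizes of fractional cliques, a device familiar from Lovász's (1979) form of the Kruskal–Katona theorem. Let $\beta(y)=\int_0^y\lfloor x\rfloor\,dx$ for $y\ge0$, and $\beta(y)=0$ for $y<0$. Then $\beta(k)=\binom k2$ at nonnegative integers, $\beta$ is strictly increasing on $[1,\infty)$, and $\beta(y+1)=\beta(y)+y$ for $y\ge0$.

Define $m_t\in[1,t]$ by requiring that $G$ have $\beta(m_t)$ edges inside $[t]$. By slowness, a vertex $t\ge2$ has at most $m_{t-1}$ earlier neighbours. Thus
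$$\beta(m_t)\le\beta(m_{t-1})+m_{t-1}=\beta(m_{t-1}+1),$$
so $m_t\le m_{t-1}+1$. With $z=T-m_T\in[0,T-1]$, it follows that $m_t\ge t-z$ for all $t\le T$.

Let $u_t(\rho)$ be the number of non-edges among the top $t$ vertices of $\rho$. Put $\gamma_t=\frac1{t(t+1)}$ for $t<T$ and $\gamma_T=\frac1T$. Since $\sum_{t=j}^T\gamma_t=1/j$,
$$\Lambda(\rho,G)=\sum_{t=1}^T\gamma_t\,u_t(\rho).$$

For the identity ranking,
$$u_t(\mathrm{id})\le\beta(t)-\beta(t-z)=\int_0^z(t-\lceil x\rceil)_+\,dx .$$
As $\sum_t\gamma_t(t-j)_+=H_T-H_j$, we get
$$\Lambda(\mathrm{id},G)\le f(z):=\int_0^z\big(H_T-H_{\lceil x\rceil}\big)\,dx.$$

For any $\rho$, we use only that the whole graph has $\beta(T-z)$ edges:
$$u_t(\rho)\ge\big(\beta(t)-\beta(T-z)\big)_+=\int_0^z(T-\lceil x\rceil)\,\mathbf 1\{t\ge T-\lceil x\rceil+1\}\,dx.$$
Therefore
$$\Lambda(\rho,G)\ge g(z):=\int_0^z\frac{T-\lceil x\rceil}{T-\lceil x\rceil+1}\,dx.$$

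We now compare $f$ and $g$. Let $x\in(j-1,j)$ with $1\le j\le T-1$. Then $0<g(x)\le j(1-1/T)$. Using $-\ln(1-1/i)\ge\frac1i+\frac1{2i(i+1)}$ for $j<i\le T$, we obtain
$$\ln\frac T{g(x)}\ \ge\ \ln\frac Tj+\frac1T\ \ge\ H_T-H_j+\frac12\Big(\frac1{j+1}+\frac1T\Big).$$
By convexity of $i\mapsto1/i$, the last term is at least the average $(H_T-H_j)/(T-j)$. Hence
$$\frac{d}{dx}\Big[T\psi\big(g(x)/T\big)\Big]=\frac{T-j}{T-j+1}\,\ln\frac T{g(x)}\ \ge\ H_T-H_j=f'(x).$$
Integrating from 0 gives $f(z)\le T\psi(g(z)/T)$. The lemma follows because $\psi$ is nondecreasing. ∎

*Proof of (a).* Item $t$ is a vertex of exactly $c_t$ graphs, and Lemma 3.5 preserves the multiplicity of each pair. By (1) and (8),
$$L(\sigma)=\sum_k\Lambda(\mathrm{id},G_k).$$
Let $\tau^k$ be the ranking induced by $\tau$ on $[T_k]$. Since $\tau^k_i\le\tau_i$, the same identities give
$$L(\tau)\ge\sum_k\Lambda(\tau^k,G_k).$$
Lemma 3.6 and Jensen's inequality now yield
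$$L(\sigma)\le\sum_kT_k\,\psi\Big(\frac{\Lambda(\tau^k,G_k)}{T_k}\Big)\le S\,\psi\Big(\frac{L(\tau)}S\Big),$$
which is (6).

*Proof of (b).* Let $\tau$ be PR-optimal for the original law, and write $\ell_\rho=1-AUC_{PR}(\rho,Y)\ge0$. By Theorem 3.1, $\sigma$ sorts $\tilde q$, so (6) applies to the tilted law. With (4) and (3),
$$\mathbb E\,\ell_\sigma\le\mathbb E[\omega\ell_\sigma]\le Z\,\psi\Big(\frac{\mathbb E[\omega\ell_\tau]}Z\Big)\le Z\,\psi\Big(\frac{1+1/a}Z(1-v)\Big)\le\Big(1+\frac1a\Big)\psi(1-v).\tag{9}$$
The remaining claims follow from $\psi\le1$ and (3).

*Proof of (c).* By a diagonal argument, we may assume $0<v_0<1$ and $\varphi(v_0)<x_0<v_0$. The function
$$h(\alpha)=\int_0^1\frac y{y+\alpha}\,dy=1-\alpha\ln(1+1/\alpha)$$
decreases continuously from 1 to $\varphi(v_0)/v_0$ as $\alpha$ goes from 0 to $(1-v_0)/v_0$. Choose $\alpha$ strictly inside this interval with $v_0h(\alpha)=x_0$.

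Take disjoint sets $A$ and $B$ of sizes $m$ and $b=\lfloor\alpha m\rfloor$. With probability $v_0$, let $Y=A$. Otherwise, let $Y$ be a uniformly random singleton of $B$. All other items are always negative.

The normalized marginal is $(1-v_0)/b$ on $B$, which is strictly larger than its value $v_0/m$ on $A$. For each $m$, take $N$ so large that the imbalance is at least $a$ and the same strict inequality holds for $\tilde q$. Every ranking in the statement then begins with $B$, followed by $A$.

For any ranking, the singletons contribute at most $H_b/b$ to the expected area. As $m\to\infty$, we therefore have $v\to v_0$ and
$$AUC_{PR}(\sigma)=\frac{v_0}m\sum_{k=1}^m\frac k{b+k}+o(1)\longrightarrow v_0h(\alpha)=x_0.\qquad∎$$

**Remark 3.3.** *The ratio $\varphi(v)/v$ is the global minimum of $AUC_{PR}$ at prevalence $v$, found by Boyd et al. (2012). In Theorem 3.3, the best attainable area takes the place of the prevalence. This is why the guarantee survives when the true prevalence tends to zero.*

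### 3.4. The $AUC_{ROC}$ of a PR-optimal ranking

We now exchange the roles of the two metrics.

**Theorem 3.7.** *Let $a>0$, $v_0\in[0,1]$ and $0<\varepsilon<1/2$. There is a law with imbalance at least $a$ such that:*

- *$|v-v_0|\le2\varepsilon$;*
- *some ranking has $AUC_{ROC}\ge1-3\varepsilon$;*
- *every PR-optimal ranking has $AUC_{ROC}\le v_0+3\varepsilon$.*

*In particular, the supremum of the $AUC_{ROC}$ lost by a PR-optimal ranking is 1.*

**Demonstration 3.8.** Partition $[N]$ into $A,B,C$ with $|A|=\lfloor\sqrt N\rfloor$ and $|B|=\lfloor\varepsilon N\rfloor$. Let $m=\lfloor N\min(\frac12,\frac1{1+a})\rfloor$. Draw $Y$ as follows:

- with probability $(1-\varepsilon)v_0$, it is $A$;
- with probability $(1-\varepsilon)(1-v_0)$, it is a uniform singleton of $B$;
- with probability $\varepsilon$, it is a uniform $m$-element subset of $C$.

Let $N\to\infty$. The imbalance is eventually at least $a$, and $(m-1)/(|C|-1)$ tends to some $\kappa\in(0,1]$.

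By (1), the expected area of a ranking $\tau$ on the third event is
$$\frac{m-1}{|C|-1}\,AUC_{PR}(\tau,C)+O(H_N/m).$$
On the second event it is at most $H_N/|B|$. Uniformly in $\tau$, we thus have
$$AUC_{PR}(\tau)=(1-\varepsilon)v_0\,AUC_{PR}(\tau,A)+\varepsilon\kappa\,AUC_{PR}(\tau,C)+o(1).$$
The order $A,C,B$ makes both areas on the right tend to 1. Hence $v\to(1-\varepsilon)v_0+\varepsilon\kappa$, which proves the first claim. It also follows that $AUC_{PR}(\tau,C)\to1$ uniformly over PR-optimal $\tau$.

For such a $\tau$, let $I$ count the pairs in which an item of $B$ precedes an item of $C$. Each of these pairs contributes at least $1/(N|C|)$ to $1-AUC_{PR}(\tau,C)$, so $I=o(N^2)$. The expected $AUC_{ROC}$ of $\tau$ on the second event is then at most
$$\frac{|A|+|B|+I/|B|}{N-1}=\varepsilon+o(1).$$
Therefore $AUC_{ROC}(\tau)\le v_0+2\varepsilon+o(1)$. On the other hand, the order $A,B,C$ has $AUC_{ROC}\ge(1-\varepsilon)^2-o(1)$. ∎

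### 3.5. The case of a fixed number of positives

Suppose now that $N^+$ and $N^-$ are fixed, as in Mihelich et al. (2024). By Theorem 3.1, the ROC-optimal rankings are those that sort the probabilities $p_i=\mathbb P(i\in Y)$.

**Theorem 3.9.** *If $N^+$ is fixed, then at any imbalance every ROC-optimal ranking satisfies*
$$AUC_{PR}(\sigma)\ge\max\big(v^2,\ v^{3/2}/20\big).$$
*In particular, it loses at most $1/4$.*

*Conversely, for every integer $K\ge2$ there is a law with fixed $N^+$ such that $v\ge K^{-2}$ and every ROC-optimal ranking has $AUC_{PR}\le6K^{-3}$. Hence the exponent $3/2$ cannot be lowered.*

**Demonstration 3.10.** Write $m=N^+$ and $x=AUC_{PR}(\sigma)$, and label the items so that $\sigma_i=i$. Let $\tau$ be PR-optimal. Let $n_t(\rho)$ be the number of positives in the top $t$ positions of $\rho$, with $n_t(\rho)=m$ for $t\ge N$. From (1),
$$F(\rho,Y)=\sum_{t\ge1}\frac{n_t(\rho)(n_t(\rho)+1)}{2t(t+1)}.\tag{10}$$

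*The bound $v^2$.* Put $k_t=\min(t,m)$ and $\mu_t=\frac{k_t(k_t+1)}{2mt(t+1)}$. Applying (10) to a perfect ranking shows that $\sum_t\mu_t=1$. For $0\le n\le k$,
$$\Big(\frac nk\Big)^2\le\frac{n(n+1)}{k(k+1)}\le\frac nk .$$
Since $\sigma$ sorts $p$, we have $\mathbb E\,n_t(\tau)\le\mathbb E\,n_t(\sigma)$. Setting $y_t=\mathbb E\,n_t(\sigma)/k_t$ and using Jensen's inequality, we get
$$v\le\sum_t\mu_ty_t,\qquad x\ge\sum_t\mu_ty_t^2\ge v^2.$$

*The bound $v^{3/2}/20$.* For $\theta>0$, let $T_\theta=|\{j:p_j>\theta\}|$. Jensen's inequality in (10) gives
$$mx\ge\sum_{i\le j}\frac{p_ip_j}j\ge\sum_jp_j^2\ge T_\theta\,\theta^2.$$
For $i\le j$ with $p_j>0$, let $W_{ij}=\mathbb P(i\in Y\mid j\in Y)$. Since $mx=\sum_{i\le j}p_jW_{ij}/j$,
$$S_\theta:=\sum_{i\le j\le T_\theta}W_{ij}\le\frac{T_\theta}\theta\,mx\le2m^2\Big(\frac{\theta_0}\theta\Big)^3,\qquad\text{where }\theta_0=(x^2/2)^{1/3}.$$

By (1), $mv=\int_0^\infty V_\theta\,d\theta$, where
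$$V_\theta=\sum_{i\le j\le T_\theta}\frac{W_{ij}}{\max(\tau_i,\tau_j)}.$$
We have $W_{ij}\le1$ and $\sum_{i\le j}W_{ij}\le m$ for each fixed $j$. So the pairs in this sum that lie in the top $t$ positions of $\tau$ have total weight at most $\min(t(t+1)/2,\ mt,\ S_\theta)$. Summing against $\frac1{t(t+1)}$ gives
$$V_\theta\le\int_0^\infty\min\Big(\frac12,\frac my,\frac{S_\theta}{y^2}\Big)dy\le\begin{cases}m\big(2+3\ln(\theta_0/\theta)\big)&\text{if }\theta\le\theta_0,\\[2pt]2m(\theta_0/\theta)^{3/2}&\text{if }\theta>\theta_0.\end{cases}$$
Integrating in $\theta$, we find $v\le9\theta_0$. Thus $x\ge\sqrt2\,v^{3/2}/27\ge v^{3/2}/20$.

*The example.* Let $m$ be a multiple of $K$. Partition the items into $A,B,C$ with $|A|=m$ and $|B|=Km$. With probability $K^{-2}$, let $Y=A$. Otherwise, let $Y$ consist of a uniform subset of $B$ of size $2m/K$ and a uniform subset of $C$ of size $m-2m/K$.

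The marginal on $B$ is $2K^{-2}(1-K^{-2})>K^{-2}$. For large $|C|$, every ROC-optimal ranking therefore has the order $B,A,C$. We bound its expected area in three parts.

- The positives in $A$ have precision at most $1/K$, so they contribute at most $K^{-3}$.
- Two given items of $B$ are both positive with probability at most $4K^{-4}$. By (1), the positives in $B$ contribute at most $4K^{-3}+H_{Km}/m$.
- A positive at position $t$ has precision at most $m/t$, so the positives in $C$ contribute at most $mH_N/|C|$.

Taking $m$ large, and then $|C|$ large, makes the total at most $6K^{-3}$. Putting $A$ first shows that $v\ge K^{-2}$. ∎

## 4. Consequences of the Previous Theorems

### 4.1. An optimal $AUC_{ROC}$ carries information that a high $AUC_{ROC}$ does not

At imbalance 100, a classifier can have $AUC_{ROC}=0.875$ and $AUC_{PR}=0.038$ (Davis & Goadrich, 2006; Mihelich et al., 2024). A ROC-optimal ranking cannot behave this way when a good ranking exists. The table gives its guaranteed expected $AUC_{PR}$, rounded down.

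| Best possible value $v$ | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|
| Arbitrary law, limit $a\to\infty$ (sharp) | 0.153 | 0.338 | 0.669 | 0.943 |
| Fixed $N^+$, any imbalance | 0.250 | 0.490 | 0.810 | 0.980 |

### 4.2. Approximate optimization and softmax training

Trained models are not exactly optimal, so we need a stable form of Theorem 3.3. Define
$$\Psi(v,\delta)=\delta+\psi\big(1-v+\psi(\delta)\big).$$
This function is jointly concave, is nondecreasing in $\delta$, and tends to $\psi(1-v)$ as $\delta\to0$.

**Corollary 4.1.**

*(a) If $\sigma$ sorts a probability vector $p$ and $\delta=\frac12\|p-q\|_1$, then*
$$1-AUC_{PR}(\sigma)\le\Psi(v,\delta).$$

*(b) Suppose $a\le N^-/N^+\le a'$ almost surely, and $AUC_{ROC}(\sigma)$ is within $R$ of its maximum. Then*
$$1-AUC_{PR}(\sigma)\le(1+1/a)\,\Psi\big(v,\sqrt{(1+a')R}\big).$$

*(c) Let $(X,Y)$ be a random query and its nonempty set of positives. Let $v$ now denote the best mean average precision among all maps from queries to rankings. Suppose a model $p(X)$ has excess risk $R$, relative to all predictors, for the softmax loss*
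$$-\frac1{|Y|}\sum_{i\in Y}\ln p_i(X).$$
*Then sorting $p(X)$ has mean average precision at least $1-\Psi(v,\sqrt{R/2})$.*

**Demonstration 4.2.** (a) Start from the weights $w_y=\mathbb P(Y=y)/|y|$. Delete each item $i$ from each set independently with probability $(q_i-p_i)_+/q_i$, keeping the weight of the set and discarding empty sets. Then add each singleton $\{i\}$ with weight $(p_i-q_i)_+$.

The resulting expected weights $w'$ satisfy $\sum_{y\ni i}w'_y=p_i$. So (6) applies to $w'$, with $S=1$. Let $L'$ denote the corresponding losses.

Deletions cannot increase $F$, and the added singletons have total weight $\delta$. Hence
$$L'(\sigma)\ge1-AUC_{PR}(\sigma)-\delta.$$

Next, delete $z$ elements from a set of size $m$. Each deleted element had precision at most 1, and the $k$-th survivor loses at most $z/(z+k)$ in precision. So $F$ decreases by at most
$$z+z(H_m-H_z)\le m\,\psi(z/m).$$
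Under the original law, the expected deleted fraction is $\sum_i(q_i-p_i)_+=\delta$. For a PR-optimal $\tau$, Jensen's inequality therefore gives $L'(\tau)\le1-v+\psi(\delta)$. Inserting both estimates in (6) proves (a).

(b) Let $p$ be the rearrangement of $\tilde q$ that is nonincreasing along $\sigma$. Let $z_\theta=|\{j:p_j\le\theta<\tilde q_j\}|$, so that $\frac12\|p-\tilde q\|_1=\int_0^\infty z_\theta\,d\theta$.

There are also $z_\theta$ items $i$ with $\tilde q_i\le\theta<p_i$, and each precedes every item counted by $z_\theta$. Sorting by adjacent transpositions in (5), and using $Z\ge1$, we get
$$\int_0^\infty z_\theta^2\,d\theta\le\sum_{\sigma_i<\sigma_j}(\tilde q_j-\tilde q_i)_+\le NR.$$
Moreover $\max_i\tilde q_i\le(1+a')/N$, and $z_\theta=0$ beyond this value. The Cauchy–Schwarz inequality gives $\frac12\|p-\tilde q\|_1\le\sqrt{(1+a')R}$. Now apply (a) to the tilted law and return to the original law as in (9).

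(c) Given $X$, the excess loss is the Kullback–Leibler divergence $\mathrm{KL}(q(X)\,\|\,p(X))$. By the inequalities of Pinsker and Jensen, $\frac12\mathbb E\|p(X)-q(X)\|_1\le\sqrt{R/2}$. Apply (a) given $X$ and use the concavity of $\Psi$. ∎

Part (b) shows where imbalance enters our guarantee. The $AUC_{ROC}$ must be optimized to within a small multiple of $1/(1+a')$. In part (c), neither the imbalance nor the list length appears.

### 4.3. Why the normalized marginals are the relevant scores

When $N^+$ varies, sorting the plain probabilities $\mathbb P(i\in Y)$ has no comparable guarantee. Take disjoint sets $A_1,\dots,A_K$ with $|A_k|=n^k$, and let $Y=A_k$ with probability proportional to $k$. Adding items that are always negative makes the imbalance as large as we like.

Sorting by probability puts $A_K$ first, which gives $AUC_{PR}\le\frac2{K+1}+\frac1n$. The order $A_1,\dots,A_K$ has $AUC_{PR}\to1$ as $n\to\infty$. The loss can thus be arbitrarily close to 1, whereas a ROC-optimal ranking is nearly perfect here by Theorem 3.3(b).

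Nor can the curve $\varphi$ be improved by using $q$ differently. Suppose a rule, possibly randomized, sees only $q$ and achieves $AUC_{PR}=1$ whenever $v=1$. Given any probability vector $q$, draw $\theta>0$ with density $|\{i:q_i>\theta\}|$ and let $Y=\{i:q_i>\theta\}$. This law has normalized marginals $q$, and its expected area is 1 exactly for the rankings that sort $q$. The rule must therefore sort $q$, and the examples of Theorem 3.3(c) apply to it.

## 5. Conclusion

We have determined how much expected Precision-Recall area can be lost by maximizing the expected ROC area over all rankings, when labels are arbitrarily dependent and positives are rare. In the limit of large imbalance, the sharp guarantee is $v+(1-v)\ln(1-v)$ and the worst-case loss is $1/e$. Maximizing the Precision-Recall area can instead cost almost all of the ROC area.

Two quantitative questions remain open. At finite imbalance, our upper and lower bounds differ by up to $1/a$. For a fixed number of positives, we have found the optimal exponent but not the exact curve.

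## Impact Statement

This work is theoretical. Its guarantees concern averages over the label distribution and do not certify performance on an individual query or subgroup.
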